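\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[Universality for $H$-selfadjoint random matrices]
{Total variation universality for Gaussian divisible $H$-selfadjoint random matrices with linearly many negative squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W$ be a real Wigner matrix of size $n$, and let $H$ be diagonal with $\kappa$ entries equal to $d$ and the others equal to $1$. The entries of $W$ are assumed to be sums of a Gaussian variable of fixed size and a variable satisfying a Cheeger type condition. It is shown that for $\kappa\le cn$ the law of $HW$, modulo the orthogonal matrices commuting with $H$, has bounded entropy relative to the Gaussian case. If also $\kappa\to\infty$, two such laws are asymptotically equal in total variation if and only if the off-diagonal fourth moments and the diagonal variances agree. The two matrices can then be coupled so that, with probability tending to one, they have the same eigenvalues and sign characteristic for all $d$. The constant $c>0$ depends on the law of the entries, and an example shows that it has to.
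\end{abstract}

\maketitle

\section*{Introduction}

This paper concerns the products
$$
X^{(d)}=H^{(d)}W,\qquad H^{(d)}=\matp{dI_\kappa&0\\0&I_N},\qquad W=\matp{W_{11}&W_{12}\\W_{21}&W_{22}},
$$
where $W$ is a real Wigner matrix of size $n=\kappa+N$, $1\le\kappa\le N$, and $d\neq0$ is real. The matrix $X^{(d)}$ is $H^{(1/d)}$-selfadjoint, and for $d<0$ the corresponding inner product has $\kappa$ negative squares, see \cite{GLR}. Away from the spectrum of $W_{22}$, the eigenvalues are the zeros of the determinant of the Weyl function
$$
Q_{(d)}(z)=\frac zd-W_{11}+W_{12}(W_{22}-z)^{-1}W_{21}.
$$

For $\kappa=1$ the limit of the nonreal eigenvalues was found by Wojtylak \cite{W12}. Pagacz and Wojtylak \cite{PW14} expanded $Q_{(d)}$ by counting Dyck paths, and observed that several negative squares call for another method. They later localized the eigenvalues for perturbations of fixed rank \cite{PW22}. For $\kappa$ proportional to $n$ and complex Gaussian $W$, Feinberg and Riser \cite{FR} predicted by planar diagrams that a positive fraction of the eigenvalues fills a two-dimensional domain. They also reported numerical evidence that many features of the spectrum do not depend on the law of the entries.

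We prove that this independence holds in a very strong sense, for a number of negative squares up to a small multiple of $n$. Let $\G=O(\kappa)\times O(N)$. If $W=OW'O^\top$ with $O=O_1\oplus O_2\in\G$, then for all $d$
$$
X^{(d)}=OX'^{(d)}O^\top,\qquad O^\top H^{(1/d)}O=H^{(1/d)},\qquad Q_{(d)}=O_1Q'_{(d)}O_1^\top .
$$
The two matrices then have the same eigenvalues, sign characteristic, eigenvalue condition numbers and pseudospectra. We study the law of the whole orbit of $W$ under $\G$.

Assume that each entry is the sum of a Gaussian variable of fixed size and an independent variable satisfying condition \eqref{hazard} below. For example, the entries may follow any bounded or log-concave law, convolved with an arbitrarily narrow Gaussian. Then there is $c>0$, depending on these laws, such that the following holds for $\kappa\le cn$.
\begin{itemize}
\item The orbit of $W$ has bounded entropy relative to the orbit of a GOE matrix (Theorem \ref{entropy}). So every statement about the above objects which holds with probability tending to one for the GOE does so for $W$.
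\item If $\kappa\to\infty$, two ensembles with equally large Gaussian components can be coupled to lie on the \emph{same} orbit with probability tending to one, if and only if their off-diagonal fourth moments and their diagonal variances agree. If the off-diagonal third moments agree as well, the exceptional probability is $O(\kappa^{-1/2})$, and this is optimal (Theorem \ref{main}).
\end{itemize}
For a sufficiently large Gaussian component all $\kappa\le N$ are allowed. For smooth densities with four matching moments the Gaussian component can be dropped in the range $n^\eps\le\kappa\le n^{1-\eps}$ (Corollary \ref{smooth}). On the other hand, for any fixed ratio $\kappa/n$ there are laws in our class, with four Gaussian moments, for which the orbit is asymptotically singular to the Gaussian one (Proposition \ref{converse}). Thus the linear range is the correct one for orbits.

The classical universality theorems, such as those of Johansson \cite{Joh} for Gaussian divisible matrices and of Tao and Vu \cite{TV11,TV15} for four matching moments, describe a few eigenvalues at a time. Total variation bounds for the whole spectrum of a noisy symmetric matrix were recently derived from transport estimates by Chen and Li \cite{CL}. In our setting the matrix is not normal and the space of orbits has dimension about $\kappa N$, which may be of order $n^2$.

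The idea of the proof is that an ensemble looks Gaussian as long as its coordinate basis cannot be recovered from the orbit. We reveal a set $S$ of basis vectors and consider the resulting entropy $D_t(S)$. A bound on the entropy for $2s$ revealed vectors shows that the remaining ones are hard to locate. This in turn gives a better bound for $s$ revealed vectors, and we iterate. The tools are higher order Stein kernels \cite{LNP,Fathi} and the subadditivity of entropy on the orthogonal group \cite{BCLM}. The use of two conditionally independent copies and of revealed variables is borrowed from Bayesian inference, cf.\ \cite{Mon}.

Section \ref{S1} contains the probabilistic assumptions. In Section \ref{S2} we define the entropies $D_t(S)$ and prove their basic properties. Section \ref{S3} is devoted to the recurrence inequality and Theorem \ref{entropy}. Two ensembles are compared in Section \ref{S4}, and the last section shows where the results stop. The main results are Theorems \ref{entropy} and \ref{main}.

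\section{Wigner matrices with $\kappa$ negative squares}\label{S1}

We equip the real symmetric $n\times n$ matrices with the inner product $\langle x,y\rangle=\frac12\tr xy$. The matrices $E_{ab}=e_ae_b^\top+e_be_a^\top$ ($a<b$) and $E_{aa}=\sqrt2e_ae_a^\top$ form an orthonormal basis $(E_e)$, with coordinates $x_e$ and derivatives $\partial_e$. The standard Gaussian measure $\gamma$ on this space is the GOE, and $g$ denotes a matrix with law $\gamma$. We write $O\cdot x=OxO^\top$ and let $O$ act on tensors factor by factor. The Hilbert norm of a tensor is $|\cdot|$, the $\ell^k$ norm of a vector is $|\cdot|_k$, and $\|\xi\|_p=(\Ee|\xi|^p)^{1/p}$.

Fix $C_0\ge1$. A random symmetric matrix $x$ is called \emph{admissible} if its coordinates are independent and centred, the off-diagonal ones have a common law of variance one, the diagonal ones have a common law, and both laws have a density $p$ with
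\begin{equation}\label{hazard}
\int_z^\infty p\le C_0\,p(z)\ \ (z>0),\qquad \int_{-\infty}^zp\le C_0\,p(z)\ \ (z<0).
\end{equation}
The condition is preserved by mixtures. For a suitable $C_0$ it holds for every centred log-concave law, and for every bounded law convolved with a Gaussian. We take $C_0$ so large that $g$ is admissible. With $g$ independent of $x$ we set
$$
x^t=e^{-t}x+\sqrt{1-e^{-2t}}\,g,\qquad W=n^{-1/2}x^\tau,
$$
where $\tau>0$. Throughout, $C$ denotes constants depending only on $C_0$, and $K$ denotes quantities of the form $C\min(\tau,1)^{-A}$ with an absolute exponent $A$. Both may change from line to line.

Condition \eqref{hazard} gives exponential tails and, by Cheeger's inequality, a Poincar\'e inequality with constant $4C_0^2$, see \cite{BH}. The latter tensorizes and passes to $x^t$. Applying it to $|\Phi-\Ee\Phi|^{p/2}$ we get
\begin{equation}\label{poinc}
\|\Phi(x^t)-\Ee\Phi(x^t)\|_p\le C\|\nabla\Phi(x^t)\|_p,\qquad p=2,4,8.
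\end{equation}
Let $P_hU(y)=\Ee U(e^{-h}y+\sqrt{1-e^{-2h}}g)$ be the Ornstein--Uhlenbeck semigroup. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give, for scalar or vector valued $U$,
\begin{equation}\label{bessel}
|\nabla^jP_hU|^2\le j!\,h^{-j}P_h|U|^2 .
\end{equation}

\begin{lemma}\label{weights}
Let $p$ satisfy \eqref{hazard}, let $|\omega(z)|\le C(1+|z|)p(z)$ and $\int\omega=0$. Then $\omega_1(z)=\int_z^\infty\omega$ satisfies a bound of the same form, and $\int\phi\,\omega=\int\phi'\omega_1$ for smooth $\phi$ with derivative of polynomial growth.
\end{lemma}

\begin{proof}
Put $\bar p(z)=\int_z^\infty p$. For $z>0$,
$$
\int_z^\infty(1+v)p(v)\,dv=(1+z)\bar p(z)+\int_z^\infty\bar p\le\big(C_0(1+z)+C_0^2\big)p(z).
$$
For $z<0$ use $\omega_1(z)=-\int_{-\infty}^z\omega$. The identity is an integration by parts.
\end{proof}

Start with $\omega=zp$, and subtract a multiple of $p$ before each further application of the lemma. For a coordinate $\xi$ of $x$ this gives
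\begin{equation}\label{stein}
\Ee\big(\xi\phi(\xi)-\phi'(\xi)\big)=
\begin{cases}
\frac12\Ee\xi^3\,\Ee\phi''(\xi)+\Ee\, w(\xi)\phi'''(\xi)&\text{off the diagonal},\\
\Ee\, w(\xi)\phi'(\xi)&\text{on the diagonal},
\end{cases}
\end{equation}
with weights satisfying $\|w(\xi)\|_6\le C$.

\section{The entropies $D_t(S)$ and the hidden basis}\label{S2}

We use two partitions of $\{1,\dots,n\}$ into \emph{blocks}: the trivial one, and the one into $\{1,\dots,\kappa\}$ and its complement. The size of the smallest block is $m_0$, so $m_0=n$ or $m_0=\kappa$. For $S\subset\{1,\dots,n\}$ let $\G_S$ be the group of orthogonal matrices which preserve the coordinate subspace of each block and fix $e_a$ for all $a\in S$. For $t>0$ let $f_t$ be the density of $x^t$ with respect to $\gamma$, and put
$$
L_{S,t}(y)=\int_{\G_S}f_t(O\cdot y)\,dO,\qquad D_t(S)=\Ee\log L_{S,t}(x^t),\qquad\Delta_t(s)=\max_{|S|\le s}D_t(S),
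$$
where $dO$ is the Haar measure. Thus $D_t(S)$ is the relative entropy of the $\G_S$-orbit of $x^t$ with respect to that of $g$. It increases with $S$. It decreases with $t$, since $L_{S,t+h}=P_hL_{S,t}$. The function $L_{S,t}$ comes from a Gaussian convolution, so it is positive and the derivatives of its logarithm grow at most polynomially. This justifies all integrations by parts below.

The relative entropy of two Gaussian measures with the same covariance is explicit. By convexity of relative entropy,
\begin{equation}\label{cost}
D_t(S)\le\frac{1}{2(e^{2t}-1)}\,\Ee\min_{O\in\G_S}|O\cdot x-g|^2\le\frac{Cn^2}{e^{2t}-1}.
\end{equation}

\begin{lemma}\label{conc}
For $t>0$ and $0<h\le1$,
$$
\|\log L_{S,t+h}(x^{t+h})-D_{t+h}(S)\|_8\le Ch^{-1}(1+D_t(S))^{1/2}.
$$
\end{lemma}

\begin{proof}
We omit $S$ and put $M_p(t)=1+\|\log L_t(x^t)\|_p$. Since $\Ee\,L_t(x^t)^{-1}=1$, the negative part of $\log L_t(x^t)$ has bounded moments. In particular $M_1(t)\le C(1+D_t)$. A measure with mean $v$ has entropy at least $|v|^2/2$ relative to the standard Gaussian. This yields the reverse logarithmic Sobolev inequality (cf.\ \cite{BGL})
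$$
h|\nabla\log L_{t+h}|^2\le\frac{P_h(L_t\log L_t)}{P_hL_t}-\log L_{t+h}.
$$
The fraction is the conditional expectation of $\log L_t$ at time $t$ given the position at time $t+h$, for the Ornstein--Uhlenbeck process with law $L_t\,d\gamma$ at time $t$. All these functions are invariant, so they have the same laws under $L_t\,d\gamma$ and $f_t\,d\gamma$. By Jensen's inequality and \eqref{poinc},
$$
\|\log L_{t+h}(x^{t+h})-D_{t+h}\|_{2p}\le C(M_p(t)/h)^{1/2},\qquad p=1,2,4.
$$
Hence $M_2(t+h)$, and then $M_4(t+2h)$, are at most $C(1+D_t)/h$. A third application gives the claim with $3h$ in place of $h$.
\end{proof}

Fix $S$ and $t$, and write $y=x^t$. Given $y$, choose $O\in\G_S$ with density $f_t(O\cdot y)/L_{S,t}(y)$, and put $y'=O\cdot y$. The pair $(y,O)$ has density
\begin{equation}\label{joint}
f_t(y)f_t(O\cdot y)/L_{S,t}(y)
\end{equation}
with respect to $d\gamma\,dO$, so $(y',O^{-1})$ has the same law as $(y,O)$. One should think of $O$ as an attempt to recover the basis from the orbit. Let $o_a=Oe_a$, and for $a\notin S$ let
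$$
\iota_a=\log L_{S\cup\{a\},t}(y)-\log L_{S,t}(y),\qquad I(S,t)=1+\max_{a\notin S}\|\iota_a\|_8 .
$$

\begin{lemma}\label{info}
Let $1\le s\le m_0/2$ be an integer, $|S|\le s$, $\alpha\ge1$ and $0<h\le1$. If $\Delta_t(2s)\le\alpha s^2$, then $I(S,t+h)\le C\alpha s/h$.
\end{lemma}

\begin{proof}
We work at time $t+h$. By \cite{BCLM},
$$
\int_{O(m)}\prod_{i=1}^m\phi_i(Oe_i)\,dO\le\prod_{i=1}^m\|\phi_i\|_{L^2(S^{m-1})}\qquad(\phi_i\ge0).
$$
By duality, the entropies of the vectors of a random orthonormal frame add up to at most twice the entropy of the frame. Here all entropies are relative to the uniform laws.

Let $S'$ consist of $S$ and $s$ further indices from the block of $a$. Given $y$, the frame $(O^{-1}e_b)_{b\in S'\setminus S}$ has density $L_{S'}(y')/L_S(y)$, so its mean entropy is $D(S')-D(S)$. In the same way, and by exchangeability, each of its vectors has mean entropy $D(S\cup\{a\})-D(S)=\Ee\iota_a$. Hence $0\le\Ee\iota_a\le2D(S')/s\le2\alpha s$. Lemma \ref{conc}, used for $S$ and for $S\cup\{a\}$, gives $\|\iota_a-\Ee\iota_a\|_8\le C\sqrt\alpha\,s/h$.
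\end{proof}

The next lemma says that a small $I$ forces the columns of $O$ to be spread out. We write $\sigma_3(v)=\sum_iv_i^3$.

\begin{lemma}\label{cols}
Let $a\notin S$, let $m$ be the number of indices outside $S$ in the block of $a$, and let $I=I(S,t)$. Then for $k=4,5,6$
$$
\big\||o_a|_k\big\|_{16}\le C\big(m^{1/k-1/2}+(I/m)^{1/2}\big),\qquad
\|\sigma_3(o_a)\|_3\le C\big(I^{1/2}/m+(I/m)^{3/2}\big).
$$
\end{lemma}

\begin{proof}
We may assume $m\ge3$. Let $\sigma$ be the uniform measure on $S^{m-1}$. The logarithmic Sobolev inequality gives $\|F-\int F\|_{L^p(\sigma)}\le C\sqrt{p/m}\,\|\nabla F\|_{L^p(\sigma)}$ for $p\ge2$, see \cite{AS}. The norm $|\cdot|_k$ is $1$-Lipschitz, the function $\sigma_3$ is odd, and $|\nabla\sigma_3(v)|\le3|v|_4^2$. Therefore
\begin{equation}\label{sphere}
\big\||v|_k\big\|_{L^p(\sigma)}\le C\big(m^{1/k-1/2}+(p/m)^{1/2}\big),\quad
\|\sigma_3\|_{L^p(\sigma)}\le C\big(p^{1/2}/m+(p/m)^{3/2}\big).
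\end{equation}
Let $F$ be one of these functions and $\varphi(p)$ the corresponding bound. Put $\psi(v)=\min\{p\ge2:|F(v)|\le e\varphi(p)\}$. By Markov's inequality $\sigma(\psi>p)\le e^{-p}$.

Next,
$$
\Ee\, e^{-\iota_a}\phi(o_a)=\int\phi\,d\sigma\qquad(\phi\ge0).
$$
Indeed, in the integral against \eqref{joint} substitute $(U\cdot y,OU^{-1})$ for $(y,O)$ and average over $U\in\G_{S\cup\{a\}}$. This replaces $f_t(y)$ by $L_{S\cup\{a\},t}(y)$ and leaves the integrand $f_t(O\cdot y)\phi(Oe_a)$.

Consequently $\Ee\exp(\psi(o_a)/2-\iota_a)\le C$, so $\|\psi(o_a)\|_8\le CI$. Now use $|F|\le e\varphi(\psi)$.
\end{proof}

A tensor field $\Psi$ is \emph{equivariant} if $\Psi(U\cdot y)=U\cdot\Psi(y)$ for $U\in\G_S$. Derivatives of invariant functions and of equivariant fields are equivariant. Let $\mathcal E$ be the set of off-diagonal positions $ab$ with $\{a,b\}\not\subset S$, and put
$$
T_k[w]=\sum_{e\in\mathcal E}w_eE_e^{\otimes k},\qquad T_k^\circ[w]=\sum_{a\notin S}w_{aa}E_{aa}^{\otimes k},\qquad T_k=T_k[1],\quad T_k^\circ=T_k^\circ[1].
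$$
Here the weights $w_e$ are random variables, and $\bar w=\max_e\|w_e\|_6$.

\begin{lemma}\label{proj}
Let $\Psi$ be equivariant, with $\|\Psi(y)\|_2\le1$. Then
\begin{align}
\big(\Ee\langle\Psi(y),T_k[w]\rangle\big)^2&\le C\bar w^2\sum_{ab\in\mathcal E}\big\||o_a|_k^k\big\|_3\,\big\||o_b|_k^k\big\|_3\qquad(k=4,5),\label{p1}\\
\big(\Ee\langle\Psi(y),T_k^\circ[w]\rangle\big)^2&\le\bar w^2\sum_{a\notin S}\big\||o_a|_{2k}^{2k}\big\|_{3/2}\qquad(k=2,3),\label{p2}\\
\big(\Ee\langle\Psi(y),T_3\rangle\big)^2&\le\Ee\langle O\cdot T_3,T_3\rangle.\label{p3}
\end{align}
Moreover, for every $O\in\G_S$,
\begin{equation}\label{cubic}
|\langle O\cdot T_3,T_3\rangle|\le C\big((|S|+\Sigma_3)\Sigma_3+\Sigma_4\big),
\end{equation}
where $\Sigma_3=\sum_{a\notin S}|\sigma_3(o_a)|$ and $\Sigma_4=\sum_{a\notin S}|o_a|_4^4$.
\end{lemma}

\begin{proof}
Taking conditional expectations, we may assume that the weights are functions of $y$. For a tensor field $T$ put $\Pi T(y)=\Ee(O^{-1}\cdot T(y')\mid y)$. This field is equivariant, and the symmetry of \eqref{joint} gives $\Ee\langle\Psi,T\rangle=\Ee\langle\Psi,\Pi T\rangle$ for every equivariant $\Psi$. Therefore
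$$
\big(\Ee\langle\Psi,T\rangle\big)^2\le\Ee|\Pi T|^2=\Ee\langle T,\Pi T\rangle=\Ee\langle O\cdot T(y),T(y')\rangle,
$$
which contains \eqref{p3}. Put $\rho_{e'e}=\langle E_{e'},O\cdot E_e\rangle$. For $T=\sum_ew_eE_e^{\otimes k}$ the last expectation is
$$
\Ee\sum_{e,e'}w_e(y)w_{e'}(y')\rho_{e'e}^k\le\Ee\sum_ew_e(y)^2\sum_{e'}|\rho_{e'e}|^k,
$$
by $2|ww'|\le w^2+w'^2$ and symmetry. For off-diagonal positions $\rho_{cd,ab}=O_{ca}O_{db}+O_{da}O_{cb}$, so the inner sum is at most $C|o_a|_k^k|o_b|_k^k$. For diagonal positions $\rho_{cc,aa}=O_{ca}^2$, so it is $|o_a|_{2k}^{2k}$. H\"older's inequality gives \eqref{p1} and \eqref{p2}.

To prove \eqref{cubic}, divide the indices into classes: the set $S$, and the rest of each block. The matrix $O$ is block diagonal with respect to these classes. Two different classes $J,J'$ contribute $\sum_{a\in J}\sigma_3(o_a)\sum_{b\in J'}\sigma_3(o_b)$ to $\sum\rho_{e'e}^3$. A single class $J\neq S$ contributes $\frac14\sum(O_{ca}O_{db}+O_{da}O_{cb})^3$, summed over $a\ne b$ and $c\ne d$ in $J$. The terms with $a=b$ or $c=d$ may be added at a cost $C\Sigma_4$, because $|v|_3^6\le|v|_4^4$ for the rows and columns $v$ of $O$. The full sum equals
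$$
\tfrac12\Big(\sum_{a\in J}\sigma_3(o_a)\Big)^2+\tfrac32\sum_{a,b\in J}Y_{ab}Y_{ba},\qquad Y_{ab}=\sum_cO_{ca}^2O_{cb}.
$$
Since $O$ is orthogonal, $\sum_bY_{ab}^2=|o_a|_4^4$. So the last sum is at most $\Sigma_4$ in modulus.
\end{proof}

\section{A recurrence inequality and the boundedness of the entropy}\label{S3}

The group $\G_S$ does not move the $S\times S$ corner of a matrix, and this corner is independent of the remaining entries. Let $\hat D_t(S)$ be the entropy obtained when the corner of $x$ is replaced by a Gaussian one. By \eqref{cost} for the corner,
\begin{equation}\label{corner}
D_t(S)\le\hat D_t(S)+C|S|^2/t.
\end{equation}

\begin{proposition}\label{fisher}
Let $|S|\le m_0/2$ and $0<h\le1$. Put $I=I(S,t)$ and $R=I^{1/2}+I^{3/2}m_0^{-1/2}$. Then
$$
\hat D_{t+h}(S)\le Ch^{-3}(|S|+R)R.
$$
\end{proposition}

\begin{proof}
The factor of $f_t$ belonging to the corner cancels from the density of $O$. Hence the law of $O$ does not change when the corner is made Gaussian, and we make it so. Lemma \ref{cols} and the bound $|o_a|_4\le1$ give
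\begin{equation}\label{R}
\sum_{a\notin S}\Big(\big\||o_a|_4^4\big\|_3+\|\sigma_3(o_a)\|_3\Big)\le CR,
\end{equation}
because $\min(I^2/m,m)\le I^{3/2}m^{-1/2}$.

Let $V=\nabla\log L_{S,t+h}$, $U=P_hV$ and $\mathcal F=\Ee|V(x^{t+h})|^2$. Write $\delta V(y)=\langle y,V(y)\rangle-\dv V(y)$, so that $\delta$ is the adjoint of $\nabla$ in $L^2(\gamma)$ and $P_h\delta=e^{-h}\delta P_h$. As $\delta V$ is invariant,
$$
\mathcal F=\int\langle V,\nabla L_{S,t+h}\rangle\,d\gamma=\Ee\,\delta V(x^{t+h})=e^{-h}\,\Ee\,\delta U(x^t).
$$
Apply Gaussian integration by parts to $g$ and \eqref{stein} to each coordinate of $x$. The corner contributes nothing, and we obtain
$$
\Ee\,\delta U(y)=c\,\Ee\langle\nabla^2U(y),T_3\rangle+\Ee\langle\nabla^3U(y),T_4[w]\rangle+\Ee\langle\nabla U(y),T_2^\circ[w]\rangle,
$$
with $y=x^t$, $|c|\le C$ and $\bar w\le C$. The fields $\nabla^jU$ are equivariant, and $\|\nabla^jU(y)\|_2^2\le Ch^{-3}\mathcal F$ for $j\le3$ by \eqref{bessel}. Since $R\ge1$, Lemma \ref{proj} and \eqref{R} give
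$$
\mathcal F\le Ch^{-3/2}\mathcal F^{1/2}\big((|S|+R)R\big)^{1/2}.
$$
Finally, $\hat D_{t+h}(S)\le\mathcal F/2$ by the Gaussian logarithmic Sobolev inequality.
\end{proof}

Combine Lemma \ref{info}, Proposition \ref{fisher} and \eqref{corner}, using two time steps of length $h/2$. For integers $1\le s\le m_0/2$, for $\alpha\ge1$ and for $0<h\le1$, we get the basic recurrence inequality
\begin{equation}\label{rec}
\Delta_t(2s)\le\alpha s^2\quad\Longrightarrow\quad\Delta_{t+h}(s)\le C_1h^{-6}s^2\Big(1+\frac\alpha s+\frac{\alpha^3s}{m_0}\Big),
\end{equation}
where $C_1\ge1$ depends only on $C_0$.

\begin{lemma}\label{boot}
Let $\tau\le1$ and $\beta\ge3C_1(100/\tau)^6$. Let $s_1$ be a power of two with $1\le s_1\le m_0/(5\beta)^3$. If $\Delta_t(s_1)\le\beta s_1^2$, then
$$
\Delta_{t+\tau}(s)\le\beta(2s+10\beta)^2\qquad(s\le s_1).
$$
\end{lemma}

\begin{proof}
Let $s_0$ be the least power of two with $s_0\ge\max(s,5\beta)$. It suffices to show $\Delta_{t+\tau}(s)\le\beta s_0^2$, and this is clear if $s_0\ge s_1$. Otherwise, for powers of two $r\in[s_0,s_1]$ put
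$$
\vartheta(r)=\min(r/s_0,\,s_1/r),\qquad h(r)=\tfrac{\tau}{100}\,\vartheta(r)^{-1/24}.
$$
Then $\sum_rh(r)\le\tau$. We show by descending induction that $\Delta(r)\le\beta\vartheta(r)^{1/4}r^2$, where the step from $2r$ to $r$ takes time $h(r)$.

For $r=s_1$ this is the hypothesis. If it holds for $2r$, then $\Delta(2r)\le\alpha r^2$ with $\alpha=5\beta\vartheta(r)^{1/4}$. We have $\alpha/r\le5\beta/s_0\le1$ and $\alpha^3r/m_0\le(5\beta)^3s_1/m_0\le1$. So \eqref{rec} gives $\Delta(r)\le3C_1h(r)^{-6}r^2\le\beta\vartheta(r)^{1/4}r^2$. At $r=s_0$ we have $\vartheta=1$.
\end{proof}

To start the recurrence we need a geometric estimate. Its dyadic proof is modelled on the matching argument of \cite{AKT}.

\begin{lemma}\label{tree}
For the trivial partition and $1\le s\le n/2$,
$$
\Delta_t(s)\le Ct^{-1}\big(s^2\log^2(en/s)+n\big).
$$
\end{lemma}

\begin{proof}
Let $S=\{1,\dots,s\}$ and $m=n-s$. We find a nonrandom $x_*$, depending only on $n$ and $s$, such that
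$$
\Ee\min_{O\in\G_S}|O\cdot x-x_*|^2\le C\big(s^2\log^2(en/s)+n\big).
$$
As $g$ is admissible too, the lemma then follows from \eqref{cost}.

The $S\times S$ corner can be replaced by zero at a cost $Cs^2$. Let $Z$ be the lower right $m\times m$ block of $x$ and $Y$ the lower left block. We write both in an eigenbasis of $Z$, with increasing eigenvalues. Let $\lambda:[0,1]\to[-2,2]$ be the quantile function of the semicircle law, and let $\Lambda=\sqrt m\diag(\lambda(i/m))$. Note that $\int_0^1\lambda'^2<\infty$.

If all entries of $Z$ have the same law, the rigidity theorem (\cite{EYY}, \cite[(2.33)]{BEKYY}) states the following for all $\eps,D>0$. With probability $1-O(m^{-D})$, the $i$-th eigenvalue of $Z/\sqrt m$ is within $m^{\eps-2/3}\min(i,m+1-i)^{-1/3}$ of $\lambda(i/m)$ for every $i$. The diagonal of $Z$ can be changed by the Hoffman--Wielandt inequality, and we get $\Ee\|Z-\Lambda\|_{\HS}^2\le Cm$. It remains to rotate $Y$ close to a nonrandom matrix without moving $\Lambda$ much.

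Halve the interval $\{1,\dots,m\}$ repeatedly, as evenly as possible. Stop at the last level $l_*$ at which all intervals have at least $s$ elements. These intervals have at most $2s$ elements, and $l_*\le\log_2(m/s)$. For an interval $J$ of any level, let $Y_J$ be $Y$ with the rows outside $J$ replaced by zero. Write $Y_J=V_J(Y_J^\top Y_J)^{1/2}$ with an isometry $V_J:\Real^s\to\Real^J$.

The entries of $Y_J^\top Y_J$ are quadratic forms in the original columns of $Y$, which are independent of $Z$. The matrix of each form is a projection of rank $|J|$. Hence $\Ee\|Y_J^\top Y_J-|J|I_s\|_{\HS}^2\le Cs^2|J|$, and
\begin{equation}\label{polar}
\Ee\big\|Y_J-|J|^{1/2}V_J\big\|_{\HS}^2\le Cs^2 .
\end{equation}
If $J$ is halved into $J_1$ and $J_2$, put $V_J'=|J|^{-1/2}(|J_1|^{1/2}V_{J_1}+|J_2|^{1/2}V_{J_2})$. At the last level, let $V_J'$ be a fixed isometry into $\Real^J$. In both cases $V'_J$ is an isometry and $\Ee\|V_J-V_J'\|_{\HS}^2\le Cs^2/|J|$.

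For two isometries $V,V'$ there is an orthogonal $U$ with $UV=V'$ and $\|U-I\|_{\HS}\le4\|V-V'\|_{\HS}$. One may take a polar factor of $V'V^\top+(I-V'V'^\top)(I-VV^\top)$, a matrix which lies within $2\|V-V'\|_{\HS}$ of $I$. Choose such a $U_J$ on $\Real^J$ for the pair $V_J,V_J'$, and let $U_l$ be the direct sum of the $U_J$ of level $l$.

The product $U=U_{l_*}\cdots U_0$ maps $V_{\{1,\dots,m\}}$ to a nonrandom isometry $V_*$. By \eqref{polar}, $\Ee\|UY-\sqrt mV_*\|_{\HS}^2\le Cs^2$. The squared oscillation of $\Lambda$ on $J$ is at most $|J|$ times the integral of $\lambda'^2$ over the corresponding part of $[0,1]$. Thus
$$
\Ee\|U_l\Lambda-\Lambda U_l\|_{\HS}^2\le Cs^2\int_0^1\lambda'^2 .
$$
Summing over the levels gives $\Ee\|U\Lambda U^\top-\Lambda\|_{\HS}^2\le Cs^2(l_*+1)^2$.
\end{proof}

\begin{proposition}\label{one}
For the trivial partition, $\tau\le1$ and all $n,s$, we have $\Delta_{2\tau}(s)\le K(1+s)^2$.
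\end{proposition}

\begin{proof}
Let $\beta=C\tau^{-6}$ with a large $C$. If $n<4(5\beta)^6$, use \eqref{cost}. Otherwise let $s_1$ be the largest power of two not exceeding $n/(5\beta)^3$. Then $s_1^2\ge n$, and Lemma \ref{tree} gives $\Delta_\tau(s_1)\le C\tau^{-1}s_1^2\log^2\beta\le\beta s_1^2$. Now use Lemma \ref{boot} for $s\le s_1$, and \eqref{cost} for $s>s_1$.
\end{proof}

We can now prove the first main theorem. It refers to the partition into two blocks, for which $\G_\emptyset=\G$.

\begin{theorem}\label{entropy}
There are $K_0=C\min(\tau,1)^{-A}$ and $\tau_0=\tau_0(C_0)$ with the following property. Let $x$ be admissible, $1\le\kappa\le N$, and assume that
\begin{equation}\label{range}
\kappa\le n/K_0\qquad\text{or}\qquad\tau\ge\tau_0 .
\end{equation}
Then $D_\tau(\emptyset)\le\Delta_{\tau/3}(1)\le K$. In particular, for every $\G$-invariant Borel set $\mathcal A$,
\begin{equation}\label{contig}
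\Pp(x^\tau\in\mathcal A)\le\frac{K}{\log(1/\gamma(\mathcal A))}.
\end{equation}
\end{theorem}

\begin{proof}
For the first alternative it suffices to prove $\Delta_{5\tau}(1)\le K$ when $\tau\le1$ and $\kappa\le n/K$, and then to replace $\tau$ by $\min(\tau,1)/15$.

\textit{Step 1. Splitting off the corner.} Let $|S|\le s\le\kappa\le n/4$ and $S^+=\{1,\dots,\kappa\}\cup S$. Then $\G_S=\G'\times\G''$, where $\G'$ rotates the coordinates in $S^+\setminus S$ and $\G''$ those outside $S^+$. Let $y_1$ be the $S^+\times S^+$ corner of $x^t$, and let $y_2$ consist of the remaining entries.

With Haar distributed $O'\in\G'$ and $O''\in\G''$, the number $D_t(S)$ is the entropy of $(O'\cdot y_1,\,O'O''\cdot y_2)$ relative to $\gamma$. By the chain rule, it is the entropy of the first component plus the conditional entropy of the second. Conditioning further on $O'$ and $y_1$ can only increase the latter. Hence
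$$
D_t(S)\le D'_t+D''_t,
$$
where $D_t'$ is the entropy of $O'\cdot y_1$ and $D''_t$ that of $O''\cdot y_2$.

\textit{Step 2. The two terms.} Proposition \ref{one}, applied to the corner, gives $D'_{2\tau}\le K(1+s)^2$. The term $D_t''$ equals $\hat D_t(S^+)$ for the trivial partition of $\{1,\dots,n\}$. For that partition, Proposition \ref{one} and Lemma \ref{info} (with $2\kappa$ in place of $s$) give $I(S^+,3\tau)\le K\kappa$. Proposition \ref{fisher} then applies with
$$
R\le K\kappa\eta,\qquad\eta=\kappa^{-1/2}+(\kappa/n)^{1/2},
$$
and yields $D''_{4\tau}\le K\kappa^2\eta$. So, for the partition into two blocks,
$$
\Delta_{4\tau}(s)\le K_1\big((1+s)^2+\kappa^2\eta\big)\qquad(s\le\kappa),
$$
where $K_1$ has the same form as $K$.

\textit{Step 3. The recurrence.} Put $\beta=\max(5K_1,\,3C_1(100/\tau)^6)$. Suppose that $\eta\le(5\beta)^{-6}/4$. Let $s_1\ge1$ be the largest power of two not exceeding $\kappa/(5\beta)^3$. Then $\kappa^2\eta\le s_1^2$, so $\Delta_{4\tau}(s_1)\le\beta s_1^2$, and Lemma \ref{boot} gives $\Delta_{5\tau}(1)\le K$.

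The condition on $\eta$ holds when $K\le\kappa\le n/K$ for a suitable $K$. If $\kappa<K$, we reveal the whole first block and use Proposition \ref{one}.

\textit{Step 4. Large $\tau$.} By the case $\tau=1$ and monotonicity in time, we may assume $\kappa\ge n/C$. By \eqref{cost} we may also assume that $n$ is large. Take $\beta=3C_1100^6$ and $s_1$ as in Step 3. Then \eqref{cost} gives $\Delta_t(s_1)\le\beta s_1^2$ for some $t=t(C_0)$, and Lemma \ref{boot} gives $\Delta_{t+1}(1)\le C$.

Finally, \eqref{contig} follows from the entropy inequality
$$
\Pp(x^\tau\in\mathcal A)\log(1/\gamma(\mathcal A))\le D_\tau(\emptyset)+\log2.\qedhere
$$
\end{proof}

\section{Comparison of two ensembles}\label{S4}

For random symmetric matrices $W$ and $W'$ put
$$
\dist_\kappa(W,W')=\sup_{\mathcal A}|\Pp(W\in\mathcal A)-\Pp(W'\in\mathcal A)|,
$$
where $\mathcal A$ runs over the $\G$-invariant Borel sets. This is the total variation distance between the laws of the orbits. By the maximal coupling theorem, $W$ and $W'$ can be realized on one probability space so that, with probability $1-\dist_\kappa(W,W')$, there is $O\in\G$ with
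$$
H^{(d)}W=O\,H^{(d)}W'\,O^\top\qquad\text{for all }d .
$$

\begin{theorem}\label{main}
Let $x$ and $x'$ be admissible, let $W=n^{-1/2}x^\tau$ and $W'=n^{-1/2}x'^{\,\tau}$, and let $1\le\kappa\le N$ satisfy \eqref{range}.
\begin{itemize}
\item[(i)] If the off-diagonal entries of $W$ and $W'$ have the same third and fourth moments, and the diagonal entries have the same variance, then
$$
\dist_\kappa(W,W')\le K\kappa^{-1/2}.
$$
\item[(ii)] Let $\tau$ and the laws of the coordinates of $x,x'$ be fixed, and let $\kappa\to\infty$. Then $\dist_\kappa(W,W')\to0$ if and only if the off-diagonal entries have the same fourth moment and the diagonal entries have the same variance.
\end{itemize}
\end{theorem}

\begin{proof}
The moment conditions for $W,W'$ are equivalent to the same conditions for $x,x'$. The invariants $n^{-1/2}\tr x^\tau$ and $n^{-1}(\tr(x^\tau)^2-n^2)$ are asymptotically normal, and their limit variances determine the diagonal variance and the off-diagonal fourth moment. This proves the necessity in (ii). From now on we assume that these two parameters agree.

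\textit{Step 1. Interpolation.} Let $h=\min(\tau/3,1)$ and $t=\tau-h$. If $p$ and $p'$ are the densities of a coordinate of $x$ and of $x'$, let the corresponding coordinate of $x_\theta$ have density $p_\theta=(1-\theta)p+\theta p'$. The matrix $x_\theta$ is admissible, and we put $y=x_\theta^t$. We use Section \ref{S2} with $S=\emptyset$. By Theorem \ref{entropy} and Lemma \ref{conc}, $I(\emptyset,t)\le K$. So Lemma \ref{cols} gives
\begin{equation}\label{five}
\sum_a\big\||o_a|_5^5\big\|_3\le K\kappa^{-1/2},\qquad\sum_a\big\||o_a|_6^6\big\|_{3/2}\le K\kappa^{-1}.
\end{equation}

Let $6c$ be the difference of the off-diagonal third moments of $x'$ and $x$. Apply Lemma \ref{weights} five times, with the density $p_{1/2}$, starting from $p'-p$ and subtracting $cp_\theta$ after the third application. Testing with $1,z,\dots,z^4$ shows that the required integrals vanish. We get
$$
\int\phi\,(p'-p)=c\int\phi'''p_\theta+\int\phi^{(5)}w\,p_\theta,\qquad|w|p_\theta\le C(1+|z|)p_{1/2}.
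$$
On the diagonal, three applications give $\int\phi\,(p'-p)=\int\phi'''w\,p_\theta$, with the same bound on $w$. Put $\theta_*=\min(\theta,1-\theta)$. As $p_\theta\ge2\theta_*p_{1/2}$, we have $\bar w\le C\theta_*^{-5/6}$.

Let $u$ be a smooth invariant function with derivatives of polynomial growth. We differentiate the product density in $\theta$ and use \eqref{p1}, \eqref{p2} and \eqref{five}. This gives
\begin{equation}\label{deriv}
\Big|\frac d{d\theta}\Ee u(y)\Big|\le|c|\,\big|\Ee\langle\nabla^3u(y),T_3\rangle\big|+\frac{K}{\kappa^{1/2}\theta_*^{5/6}}\big(\|\nabla^3u(y)\|_2+\|\nabla^5u(y)\|_2\big).
\end{equation}

\textit{Step 2. Proof of} (i). Let $\mathcal A$ be invariant and $u=P_h1_{\mathcal A}$, so that $\Ee u(y)=\Pp(x_\theta^\tau\in\mathcal A)$. Here $c=0$, and $|\nabla^3u|+|\nabla^5u|\le K$ by \eqref{bessel}. It remains to integrate \eqref{deriv} over $\theta$.

\textit{Step 3. Reduction of} (ii) \textit{to polynomials.} Keep the same $u$, and let $q$ be its projection in $L^2(\gamma)$ onto the polynomials of degree at most $j$. Then $q$ is invariant, $\|q\|_{L^2(\gamma)}\le1$ and $\|u-q\|_{L^2(\gamma)}\le e^{-hj}$.

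Fix a smooth, compactly supported, $1$-Lipschitz function $\chi$ with $\chi(v)=v$ on $[0,1]$. The function $|u-\chi(q)|$ is bounded, invariant, and at most $|u-q|$. Since $D_t(\emptyset)\le K$, the entropy inequality shows that $\Ee|u-\chi(q)|(y)\to0$ as $j\to\infty$, uniformly in $n,\kappa,\theta$ and $\mathcal A$.

We may therefore fix $j$ and apply \eqref{deriv} to $\chi(q)$. By the chain rule it suffices to show, uniformly in $\theta$ and $q$, that
\begin{itemize}
\item[(a)] each moment of each $|\nabla^iq(y)|$ is bounded;
\item[(b)] $\Ee\langle\Psi(y),T_3\rangle^2\to0$ for $\Psi=\nabla^3q$, $\nabla q\otimes\nabla^2q$ and $(\nabla q)^{\otimes3}$.
\end{itemize}

\textit{Step 4. Moments of polynomials.} In this step $O$ is Haar distributed on $\G$. By \eqref{sphere}, the variables $\Sigma_3$ and $\Sigma_4$ are bounded in every $L^p$. By \eqref{cubic} and the bounds on $\rho_{e'e}$ in the proof of Lemma \ref{proj}, the same is true of
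\begin{equation}\label{haar}
\langle O\cdot T_k,T_k\rangle\quad(k\ge3),\qquad\langle O\cdot T_k^\circ,T_k^\circ\rangle\quad(k\ge2).
\end{equation}
Changing the signs of rows and columns of $O$ shows that the terms of $\langle O\cdot T_3,T_3\rangle=\sum\rho_{e'e}^3$ are orthogonal in $L^2(dO)$. Hence
$$
\int\langle O\cdot T_3,T_3\rangle^2\,dO\le C\int\Big(\sum_a|o_a|_6^6\Big)^2dO\le C\kappa^{-2}.
$$
By interpolation, $\langle O\cdot T_3,T_3\rangle\to0$ in every $L^p$.

Comparing generating functions, we see that every polynomial $\Phi$ satisfies
$$
\Ee\Phi(y)=\int\exp\Big(\sum_{k\ge3}c_k\langle T_k,\nabla^k\rangle+\sum_{k\ge2}c_k^\circ\langle T_k^\circ,\nabla^k\rangle\Big)\Phi\,d\gamma .
$$
Here $k!c_k$ and $k!c_k^\circ$ are the $k$-th cumulants of the coordinates of $y$ minus the Gaussian ones, and only finitely many terms of the exponential series contribute.

Take $\Phi=\langle\Psi,T\rangle$, where $\Psi$ is an equivariant polynomial field and $T$ is a nonrandom tensor. Each term is a multiple of $\langle\Xi,T\otimes T'\rangle$, where $\Xi=\int\nabla^i\Psi\,d\gamma$ and $T'$ is a tensor product of some $T_k$ and $T^\circ_k$. The tensor $\Xi$ is invariant and $|\Xi|^2\le i!\|\Psi\|^2_{L^2(\gamma)}$. So $T\otimes T'$ may be replaced by its average over $\G$, whose squared norm is $\int\langle O\cdot T,T\rangle\langle O\cdot T',T'\rangle\,dO$. By the Cauchy--Schwarz inequality and the bounds for \eqref{haar},
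$$
|\Ee\langle\Psi(y),T\rangle|\le C'\|\Psi\|_{L^2(\gamma)}\Big(\int\langle O\cdot T,T\rangle^2\,dO\Big)^{1/4},
$$
where $C'$ depends only on $C_0$ and the degree of $\Psi$.

By Gaussian hypercontractivity, each $|\nabla^iq|$ is bounded in every $L^p(\gamma)$. Taking the scalar fields $|\nabla^iq|^{2p}$ and $T=1$ gives (a). Taking $\Psi\otimes\Psi$ and $T=T_3\otimes T_3$ gives (b).
\end{proof}

The rate in (i) cannot be improved. If the diagonal entries have different third moments, the characteristic functions of the invariant $\kappa^{-1/2}\sum_{a\le\kappa}x_{aa}^\tau$ in the two ensembles differ by a quantity of order $\kappa^{-1/2}$.

Since $K$ is polynomial in $1/\tau$, the Gaussian component can be removed for smooth laws by the reverse heat flow of \cite{EPRSY}.

\begin{corollary}\label{smooth}
Let $x$ and $x'$ be admissible, with fixed densities of the form $e^{-v}$, where $v$ is smooth and each of its derivatives grows at most polynomially. Assume the moment conditions of Theorem \ref{main}(i). Then for every $\eps>0$ and $1\le\kappa\le n^{1-\eps}$,
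$$
\dist_\kappa(n^{-1/2}x,\,n^{-1/2}x')=O(n^\eps\kappa^{-1/2}).
$$
\end{corollary}

\begin{proof}
Let $\tau=n^{-\delta}$, with $\delta>0$ so small that $K_0$ and $K$, taken for the constant $4C_0$, are at most $n^\eps$ for large $n$. Fix $j$ with $j\delta\ge3$. Let $p$ be one of the densities, and let $\mathcal Lp=p''+(zp)'$ be the generator of the Ornstein--Uhlenbeck flow of densities. Take a cutoff $\chi$ with bounded derivatives, equal to $1$ for $|z|\le\log^2n$ and to $0$ for $|z|\ge1+\log^2n$. Put
$$
\tilde p=(1-\chi)p+\sum_{i=0}^j\frac{(-\tau)^i}{i!}\mathcal L^i(\chi p).
$$
Then $\tilde p/p\to1$ uniformly. Taylor's formula and the exponential tails give $\|e^{\tau\mathcal L}\tilde p-p\|_{L^1}=O(n^{-3})$.

The moments of order at most four evolve under the flow by a closed linear system. Those of $\tilde p$ are within $O(n^{-3})$ of the solution of this system at time $-\tau$, started from the moments of $p$. We make them exactly equal to it by adding to $\tilde p$ a polynomial on $[-1,1]$ with coefficients $O(n^{-3})$.

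The new densities lie between $p/2$ and $2p$. So they define matrices $\tilde x,\tilde x'$ which are admissible with constant $4C_0$, and these satisfy the moment conditions. The laws of $\tilde x^\tau$ and $\tilde x'^{\,\tau}$ are within $O(1/n)$ of those of $x$ and $x'$ in total variation. Now apply Theorem \ref{main}(i).
\end{proof}

\section{Final remarks}\label{S5}

A restriction such as \eqref{range} is necessary, even when four moments are Gaussian. Let the coordinates of $\xi$ be independent and equal to $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. For $0<\delta<1$ put
$$
y=\sqrt{1-\delta^2}\,\xi+\delta g .
$$
The coordinates of $y$ have the same first five moments as those of $g$. Splitting $\delta g$ into two independent parts shows that $y$ has the form $x^\tau$, with $x$ admissible for some $C_0$.

\begin{proposition}\label{converse}
For every $\alpha\in(0,\frac12]$ there is $\delta>0$ such that $\dist_\kappa(y,g)\to1$ as $n\to\infty$, uniformly for $\alpha n\le\kappa\le n/2$.
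\end{proposition}

\begin{proof}
All constants in this proof are absolute. Let $M=n(n+1)/2$. The group $\G$ has a $\delta$-net in the operator norm with at most $(C/\delta)^{\dim\G}$ elements, see \cite{Sz}. We have $|\xi|\le2n$, and $|g|\le n$ with probability tending to one. On this event the whole orbit of $y$ lies in a fixed union of $3^M(C/\delta)^{\dim\G}$ balls of radius $5\delta n$. Each ball has volume, and hence Gaussian measure, at most $(C\delta)^M$. Since $M-\dim\G\ge\kappa N\ge\alpha n^2/2$, the union has Gaussian measure at most $C^M\delta^{\alpha n^2/2}$. This tends to zero if $\delta$ is small.
\end{proof}

Proposition \ref{converse} concerns orbits, which carry more information than eigenvalues. We do not know whether the eigenvalues and the sign characteristic alone remain universal in total variation when $\kappa/n$ is arbitrary and $\tau$ is small. They are invariant under the noncompact group preserving the indefinite inner product, and the proposition shows that invariance under its compact subgroup $\G$ cannot be enough for a proof.

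Our method also uses the fact that the $\kappa$ exceptional entries of $H^{(d)}$ are equal. For the matrices $\diag(d_1,\dots,d_\kappa)\oplus I_N$ of \cite{PW14} with distinct $d_i$, the factor $O(\kappa)$ is lost, and Theorem \ref{main} does not apply. Finally, some regularity of the entries is needed for any statement in total variation, since a matrix with discrete entries has only countably many possible spectra.

\end{document}
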